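# Coarsening Multivariate Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saha and Vishwanathan showed that the multivariate SVM for precision/recall break-even point (PRBEP) and ROCArea can be trained to accuracy $\epsilon$ in $\tilde O(\min\{1/\epsilon,1/\sqrt{\lambda\epsilon}\})$ iterations, each taking one pass over the $n$ examples. We reduce this to $\tilde O(1+n^{-1/2}\min\{1/\epsilon,1/\sqrt{\lambda\epsilon}\})$ iterations of the same cost, up to logarithmic factors. The new rate holds for every loss based on the contingency table, with no regularity assumption. For a general loss an iteration also reads the table of loss values. For the $F_1$-score, which the earlier work left open, it runs in nearly linear time. These non-decomposable losses thus attain the rate of accelerated variance reduction for the ordinary hinge loss. The algorithm is randomized, and works by recursively replacing the examples and the table with smaller ones.

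## 1 Background and Introduction

Let $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i=1,\dots,n$, be a training set. Write $\mathcal P$ and $\mathcal N$ for its positive and negative indices, and $n_+,n_-\ge1$ for their numbers. The multivariate SVM of Joachims (2005) minimizes

$$J(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+R_{\rm emp}(\mathbf w).\tag{1}$$

For a measure based on the contingency table, the risk is

$$R_{\rm emp}(\mathbf w)=\max_{\mathbf z\in\{\pm1\}^n}\Big[\Delta(b,c)+\frac1n\sum_i\langle\mathbf w,\mathbf x_i\rangle(z_i-y_i)\Big],\tag{2}$$

where $b$ and $c$ count the positive and the negative examples that $\mathbf z$ mislabels. We allow any $\Delta$ with values in $\mathbb R\cup\{-\infty\}$, given as a nonempty list of its finite entries. For PRBEP these are $\Delta(b,b)=b/n_+$. For ROCArea the risk is

$$R_{\rm emp}(\mathbf w)=\frac1{n_+n_-}\sum_{i\in\mathcal P,j\in\mathcal N}\ \max_{z=\pm1}\Big[\frac{1-z}2+z\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle\Big].\tag{3}$$

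Suppose each $\mathbf x_i$ has norm at most $R$ and at most $s$ nonzero entries, where $1\le s\le p$. Let $W$ be a known bound on the norm of the minimizer, with $W=\infty$ allowed. We seek $\mathbf w$ with $J(\mathbf w)\le\min J+\epsilon$, and put

$$\kappa=1+\min\Big\{\frac{R^2W^2}{\epsilon^2},\frac{R^2}{\lambda\epsilon}\Big\}.$$

Cutting plane solvers need $\tilde O(1+R^2/(\lambda\epsilon))$ iterations (Teo et al., 2010). Using the smoothing technique of Nesterov (2005), Zhang et al. (2012) obtained $\tilde O(\sqrt\kappa)$ iterations of cost $O(ns+n\log n)$ for PRBEP and ROCArea. They named the $F_1$-score as future work. Our result improves both the rate and the scope.

Let $K$ be the number of finite entries of $\Delta$, so $K\le(n_++1)(n_-+1)$. For ROCArea, the $F_\beta$-score with fixed $\beta>0$, and the Jaccard index, put $K=n$ instead.

**Theorem 1.** *For every loss (2), and for (3), a randomized algorithm finds an $\epsilon$ accurate solution of (1) with probability at least $1-\delta$ in*

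$$\tilde O\big(1+\sqrt{\kappa/n}\big)\ \text{ iterations of cost }\ \tilde O(ns+K).$$

*In particular, PRBEP, ROCArea, $F_\beta$ and Jaccard take total time $\tilde O(ns+s\sqrt{n\kappa})$. For an arbitrary table and any fixed $\gamma>0$, a variant takes total time*

$$\tilde O\big(ns+s\sqrt{n\kappa}+K+n^\gamma\sqrt{K\kappa}\big).$$

For example, if $R=1$ and $\lambda=\epsilon=n^{-1/2}$, the bound for the four named measures falls from $\tilde O(\sqrt n)$ passes to polylogarithmically many.

### 1.1 The Multilevel Scheme

An accelerated proximal method turns a problem with condition number $\kappa$ into about $\sqrt k$ problems with condition number $\kappa/k$. We show that a problem with condition number $\kappa'$ can be replaced, near the current iterate, by a problem of the same form with only $m=\tilde O(\kappa')$ examples and $O(m)$ table entries. Alternating the two reductions solves a problem with $\kappa'=n$ in nearly linear time.

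Two obstacles must be overcome. First, the risk is not an average, so a subsample gives biased gradients. We avoid gradient estimates and compare function values uniformly on a sublevel set. Second, the table must shrink along with the data. We show that a grid of $O(\sqrt m)\times O(\sqrt m)$ cells suffices, however irregular $\Delta$ is.

### 1.2 Related Work

For decomposable losses, accelerated variance reduction takes time $\tilde O(np+p\sqrt{n\kappa})$ (Shalev-Shwartz & Zhang, 2014; Allen-Zhu, 2017). The closest result we know for non-decomposable losses is the saddle point method of Balamurugan & Bach (2016). In its sparse form (see also Carmon et al., 2019) it takes time $\tilde O(ns+\sqrt{ns(n+p)\kappa})$, provided the loss has a nearly linear time proximal operator. Our term $s\sqrt{n\kappa}$ is smaller than its second term by the factor $\sqrt{(n+p)/s}$, and we need no such operator.

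PRBEP is an average of hinge losses with a free intercept, and ROCArea is an average over pairs. For these two measures one may therefore expect our rate to follow also by adapting finite sum methods. A general table gives a maximum of many such problems, and this is the main new case.

Karmarkar et al. (2025, 2026a) solve bilinear games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, which corresponds here to $\kappa^{1/3}$ passes. They do not charge for other computation. Their later running time bounds (2026b) concern the hard margin SVM. Theorem 1 charges for all computation, and its iteration count is below $\kappa^{1/3}$ once $n\gg\kappa^{1/3}$. Methods with logarithmic dependence on $1/\epsilon$ pay further factors of $n$ or $p$, and are incomparable with ours. Stochastic methods have also been developed for particular non-decomposable losses (Kar et al., 2014) and for spectral risks (Mehta et al., 2023; Ge & Jiang, 2024).

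Several of our ingredients are known. The threshold formula for a sum of largest entries is that of Rockafellar & Uryasev (2000). Correcting a coarse objective to first order appears in multigrid optimization (Nash, 2000) and in variance reduction (Johnson & Zhang, 2013; Shamir et al., 2014; Wang & Zhang, 2017). The recursion follows the pattern of Spielman & Teng (2004). Lemma 4 is a variant of the bound of Srebro et al. (2010) for smooth losses, and its proof resembles that of Haviv & Regev (2016). Lemma 6 is the accelerated proximal point method (Güler, 1992; Frostig et al., 2015; Lin et al., 2015).

### 1.3 Notation and Paper Outline

We count real arithmetic operations, including $\exp$, $\log$ and uniform random draws. The notation $\tilde O$ hides powers of $\log(n\kappa/\delta)$, and $C$ denotes an absolute constant that may change from line to line.

Rescaling the data leaves $\kappa$ unchanged, so assume $R=1/4$ and put $\mathbf a_i=-2y_i\mathbf x_i$. If $\lambda<\epsilon/W^2$, raising $\lambda$ to $\epsilon/W^2$ increases $J$ pointwise and increases its minimum by at most $\epsilon/2$. Hence it suffices to treat $W=\infty$.

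Write $\operatorname{gap}_f(\mathbf w)=f(\mathbf w)-\min f$ and

$$D_F(\mathbf w,\mathbf v)=F(\mathbf w)-F(\mathbf v)-\langle\nabla F(\mathbf v),\mathbf w-\mathbf v\rangle.$$

We call $F$ *$\Lambda$-smooth* for a seminorm $|\cdot|$ if $0\le D_F(\mathbf w,\mathbf v)\le\frac\Lambda2|\mathbf w-\mathbf v|^2$. In that case

$$|\langle\nabla F(\mathbf w)-\nabla F(\mathbf v),\mathbf d\rangle|\le\sqrt{2\Lambda D_F(\mathbf w,\mathbf v)}\,|\mathbf d|,\quad\text{and }\sqrt{2D_F(\cdot,\mathbf v)/\Lambda}\text{ is 1-Lipschitz for }|\cdot|.\tag{4}$$

The first claim holds because the quadratic upper bound on $D_F(\mathbf w+t\mathbf d,\mathbf v)$ is nonnegative for all $t$. Substituting it into that upper bound gives the second.

Section 2 smooths the risk, Section 3 coarsens it, and Section 4 proves Theorem 1. Section 5 concludes. Two technical proofs are in the appendices.

## 2 Smoothing the Empirical Risk

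Fix $\mu=\epsilon/(1+2\log K)$ and let $h(u)=\max_{0\le\alpha\le1}(\alpha u-\mu\alpha^2/2)$. This function is $1/\mu$-smooth, $h'(u)$ is $u/\mu$ clipped to $[0,1]$, and $u_+-\mu/2\le h(u)\le u_+$.

Let $I$ be a list of labeled vectors $(\mathbf a_i,y_i)$ with $\|\mathbf a_i\|\le1$, and put $|\mathbf w|_I=\max_{i\in I}|\langle\mathbf a_i,\mathbf w\rangle|$. A class $y$ and a convex function $g:\mathbb R\to\mathbb R$ define an *atom*

$$T(\mathbf w)=\min_t\{g(t)+P(\mathbf w,t)\},\qquad P(\mathbf w,t)=\frac1{|I|}\sum_{i\in I:\,y_i=y}h(\langle\mathbf a_i,\mathbf w\rangle-t).\tag{5}$$

We require the minimum to be attained for some $\mathbf w$, and call a minimizer a *threshold*.

**Lemma 1.**

(a) *If $t$ is a threshold at $\mathbf w$, there is a threshold at $\mathbf v$ within $|\mathbf v-\mathbf w|_I$ of $t$.*

(b) *$T$ is $1/\mu$-smooth for $|\cdot|_I$. For every threshold $t$ we have $\nabla T(\mathbf w)=\nabla_{\mathbf w}P(\mathbf w,t)$, so $\|\nabla T\|\le1$.*

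(c) *If $T,\bar T$ have the same class and $g-\bar g$ is $\zeta$-Lipschitz, then $T-\bar T$ is $\zeta$-Lipschitz.*

*Proof.* Let $M_{\mathbf w}(t)=-\partial_tP(\mathbf w,t)$. Thresholds are characterized by $M_{\mathbf w}(t)\in\partial g(t)$. For $\rho=|\mathbf v-\mathbf w|_I$ we have $M_{\mathbf v}(t+\rho)\le M_{\mathbf w}(t)\le M_{\mathbf v}(t-\rho)$. So $g+P(\mathbf v,\cdot)$ has a nonnegative subgradient at $t+\rho$ and a nonpositive one at $t-\rho$, which proves (a).

Partial minimization preserves convexity, and keeping $t$ fixed gives

$$T(\mathbf v)\le T(\mathbf w)+\langle\nabla_{\mathbf w}P(\mathbf w,t),\mathbf v-\mathbf w\rangle+|\mathbf v-\mathbf w|_I^2/(2\mu).$$

This proves (b). For (c), let $t,\bar t$ be the two thresholds. If they are equal, so are the gradients, so suppose $t<\bar t$. Monotonicity of $h'$ gives $\|\nabla T(\mathbf w)-\nabla\bar T(\mathbf w)\|\le M_{\mathbf w}(t)-M_{\mathbf w}(\bar t)$. Here $M_{\mathbf w}(t)$ is at most the secant slope of $g$ on $[t,\bar t]$, and $M_{\mathbf w}(\bar t)$ is at least that of $\bar g$. These slopes differ by at most $\zeta$. ∎

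A *model* consists of atoms $T_j$ on a common list $I$, partitioned into *groups*. The atoms of a group $B$ have the same class, and $L_B=\sum_{j\in B}\omega_jT_j$ is a convex combination of them. The objective of the model is

$$f(\mathbf w)=q(\mathbf w)+\Psi(L(\mathbf w)),\qquad\Psi(\tau)=\mu\log\sum_{(B,B')\in\mathcal K}e^{(d_{BB'}+\tau_B+\tau_{B'})/\mu}.\tag{6}$$

Here $q$ is $\frac\sigma2\|\mathbf w\|^2$ plus an affine function. Each *entry* in $\mathcal K$ pairs a positive group with a negative group, and every group occurs in some entry. Constants added to the $L_B$ can be absorbed into the $d_{BB'}$.

Each atom also has a *position* $\theta_j\in[0,V]$, where $V\ge1$. The model has *slack* $\xi$ if $g_j-g_k$ is $(|\theta_j-\theta_k|+\xi)$-Lipschitz for all atoms $j,k$ of the same class.

The Hessian of $\Psi$ is a covariance divided by $\mu$, so $\Psi$ is $4/\mu$-smooth for $\|\cdot\|_\infty$. The weights $\pi(\mathbf w)=\nabla\Psi(L(\mathbf w))$ are positive and sum to 2. Direct expansion gives

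$$D_f(\mathbf w,\mathbf v)=\frac\sigma2\|\mathbf w-\mathbf v\|^2+\sum_B\pi_B(\mathbf v)D_{L_B}(\mathbf w,\mathbf v)+D_\Psi(L(\mathbf w),L(\mathbf v)).\tag{7}$$

Thus $f$ is $\sigma$-strongly convex and $(\sigma+6/\mu)$-smooth for $\|\cdot\|$.

### 2.1 Contingency Table Based Loss

Put $u_i=\langle\mathbf a_i,\mathbf w\rangle$. Let $S_b^+$ be $1/n$ times the sum of the $b$ largest $u_i$ with $i\in\mathcal P$, and define $S_c^-$ likewise. Then

$$R_{\rm emp}=\max_{b,c}\{\Delta(b,c)+S_b^++S_c^-\},\qquad S_b^+=\min_t\Big\{\frac{bt}n+\frac1n\sum_{i\in\mathcal P}(u_i-t)_+\Big\}.$$

Replace $(\cdot)_+$ by $h$. This gives an atom with $g(t)=bt/n$, which we place at position $b/n$, and similarly for $c$. Thresholds exist because $M_{\mathbf w}$ takes every value in $[0,n_\pm/n]$.

Make each atom a group. Take one entry for each finite $\Delta(b,c)$, with $d=\Delta(b,c)$, and discard unused atoms. With $q=\frac\lambda2\|\cdot\|^2$ we get a model with $V=1$ and zero slack, and

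$$J-\mu/2\le f\le J+\mu\log K.\tag{8}$$

By the choice of $\mu$, it suffices to reach $\operatorname{gap}_f\le\epsilon/2$. Zhang et al. (2012) observed that log-sum-exp over all $2^n$ labelings is badly conditioned. In (6) it runs over only $K$ tables.

#### 2.1.1 A shorter table for $F_\beta$ and Jaccard

Write $k=n_+-b$. Both losses have the form $\Delta(b,c)=1-\alpha k/(c+A_k)$. For $F_\beta$ we have $\alpha=1+\beta^2$ and $A_k=k+\beta^2n_+$. For Jaccard we have $\alpha=1$ and $A_k=n_+$. Define

$$g_b(t)=\max_{c\in\{0,\dots,n_-\}}\{\Delta(b,c)+ct/n\}.$$

The sequence $\Delta(b,\cdot)$ is concave. Interpolating it linearly and exchanging minimum and maximum gives

$$\max_c\{\Delta(b,c)+S_c^-\}=\min_t\Big\{g_b(t)+\frac1n\sum_{j\in\mathcal N}(u_j-t)_+\Big\}.$$

So we need only $n_++1\le n$ entries, all with $d=0$. Each pairs the positive atom for $b$ with the negative atom defined by $g_b$. Thresholds exist because the slopes of $g_b$ lie in $[0,n_-/n]$, and (8) still holds.

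It remains to assign positions. For almost every $t$, the number $ng_b'(t)$ is the maximizing $c$. For $t>0$ it equals $n_-$. For $t<0$ and $k\ge1$ it is within 1 of $X_k-A_k$ clipped to $[0,n_-]$, where $X_k=\sqrt{\alpha kn/|t|}$.

If $X_k\ge n_-+A_{k+1}$, the clipped values for $k$ and $k+1$ agree. Otherwise $0\le X_{k+1}-X_k\le X_k/(2k)=O(n/k)$, while $0\le A_{k+1}-A_k\le1$. Hence $g_b-g_{b-1}$ is $O(1/(k+1))$-Lipschitz, which also holds trivially for $k=0$. Taking the partial sums of these bounds as positions gives zero slack and $V=O(\log n)$.

### 2.2 ROCArea

The summand in (3) equals $\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle+(1+u_i+u_j)_+$. Move the linear terms into $q$ and set

$$f(\mathbf w)=q(\mathbf w)+\frac1{n_+n_-}\sum_{i\in\mathcal P,j\in\mathcal N}h(1+\langle\mathbf a_i+\mathbf a_j,\mathbf w\rangle).\tag{9}$$

This function also satisfies (8).

### 2.3 Computing the Gradient

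The *size* of a model is $s|I|$ plus its numbers of atoms and entries. A coordinate outside the supports of the $\mathbf a_i$ occurs only in $q$. We minimize over such coordinates exactly and discard them, so the dimension is at most the size.

**Lemma 2.** *Suppose each $g_j$ is piecewise linear, with at most $n$ sorted breakpoints and with constant time access to each piece. At any $\mathbf w$, the thresholds, the values $T_j$, the weights $\pi$ and the gradient of $f$ can be computed in time nearly linear in the size. The gradient of (9) can be computed in time $\tilde O(ns)$.*

*Proof.* Sort the $u_i$ in each class and store prefix sums of $u_i$ and $u_i^2$. Then $P(\mathbf w,t)$ and $\partial_tP(\mathbf w,t)$ can be found by one binary search. Searching the breakpoints of $g_j$, and then the points $u_i$ and $u_i-\mu$, locates a threshold $t_j$ in an interval on which the objective in (5) is quadratic. One sweep over the entries gives $\pi$.

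The coefficient of $\mathbf a_i$ in the gradient is a weighted sum of the numbers $h'(u_i-t_j)$. Prefix sums over the sorted $t_j$ give all these coefficients. The same computation handles (9), as in Zhang et al. (2012). ∎

The functions $g$ of Section 2.1 satisfy this assumption, and later steps only add affine functions to them.

## 3 Coarsening the Smoothed Risk

Let $f$ be differentiable and $\sigma$-strongly convex, with minimizer $\mathbf w^*$, and fix a point $\tilde{\mathbf w}$. Put

$$\eta=\frac1{100},\quad G=\operatorname{gap}_f(\tilde{\mathbf w}),\quad\Omega=\{f\le f(\tilde{\mathbf w})\},\quad r=\sqrt{8G/\sigma},\quad\kappa'=\frac1{\mu\sigma}.$$

The set $\Omega$ has diameter at most $r$, and $r^2/\mu=8\kappa'G$. The algorithm never uses $\mathbf w^*$, $G$ or $r$.

A differentiable strongly convex function $\hat f$ is a *surrogate* of $f$ if it has the same value and gradient at $\tilde{\mathbf w}$ and satisfies $|\hat f-f|\le2\eta G$ on $\Omega$.

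**Lemma 3.** *If $\hat f$ arises from $f$ by passing to a surrogate at most three times, then*

$$\operatorname{gap}_{\hat f}(\mathbf w)\le\tfrac14\operatorname{gap}_{\hat f}(\tilde{\mathbf w})\quad\Longrightarrow\quad\operatorname{gap}_f(\mathbf w)\le\tfrac12\operatorname{gap}_f(\tilde{\mathbf w}).\tag{10}$$

*Proof.* If $G=0$, all the functions are minimized at $\tilde{\mathbf w}$. Otherwise consider one step, and suppose $\operatorname{gap}_{\hat f}(\mathbf w)\le\alpha G$ with $\alpha\le1/2$. On the segment from $\mathbf w^*$ to $\mathbf w$, convexity gives $\hat f\le\hat f(\mathbf w^*)+\alpha G$. So every point of the segment that lies in $\Omega$ has $\operatorname{gap}_f\le(\alpha+0.04)G<G$. By continuity the segment never leaves $\Omega$, and this bound holds at $\mathbf w$.

In particular the minimizer of $\hat f$ lies in $\Omega$, so $\operatorname{gap}_{\hat f}(\tilde{\mathbf w})\le1.02G$. Relative accuracy $\alpha\le0.4$ for $\hat f$ therefore gives relative accuracy $1.02\alpha+0.04$ for $f$. Three steps starting from $1/4$ stay below $0.4$. ∎

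The random steps rest on the following lemma, proved in Appendix A.

**Lemma 4.** *Let $|\mathbf z|=\max_{i\le N}|\langle\mathbf v_i,\mathbf z\rangle|$ with $\|\mathbf v_i\|\le2$. Let $F_l$ be at most $6m$ independent random functions, each drawn from a finite set of functions that are $1/\mu$-smooth for $|\cdot|$. Put $\hat P=\frac1m\sum_lF_l$, $P=\mathbb E\hat P$ and $E=\hat P-P$. Fix points with $\|\tilde{\mathbf z}-\mathbf z^*\|\le\rho$, and let $\ell\ge1+\log(2Nm)$. With probability at least $1-e^{-\ell}$, every $\mathbf z$ with $\|\mathbf z-\mathbf z^*\|\le\rho$ satisfies*

$$|D_E(\mathbf z,\tilde{\mathbf z})|\le\frac\eta4\big(D_P(\mathbf z,\mathbf z^*)+D_P(\tilde{\mathbf z},\mathbf z^*)\big)+\frac{C\ell^2\rho^2}{\mu m}.$$

The divergences on the right are centered at $\mathbf z^*$. This is what lets us bound them by the gap $G$.

### 3.1 Contingency Table Based Loss

Now let $f$ be a model, and write $\tilde\pi=\pi(\tilde{\mathbf w})$ and $\pi^*=\pi(\mathbf w^*)$. By (7) with $\mathbf v=\mathbf w^*$, and by (4) applied to $\Psi$, every $\mathbf w\in\Omega$ satisfies

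$$\sum_B\pi_B^*D_{L_B}(\mathbf w,\mathbf w^*)\le G,\qquad\|\pi(\mathbf w)-\pi^*\|_1\le\varrho:=\sqrt{8G/\mu}.\tag{11}$$

Suppose we replace each $L_B$ by a differentiable convex function $\hat L_B=L_B+e_B$ with $e_B(\tilde{\mathbf w})=0$. We restore the gradient at $\tilde{\mathbf w}$ by setting

$$\hat f(\mathbf w)=q(\mathbf w)+\Psi(\hat L(\mathbf w))-\sum_B\tilde\pi_B\langle\nabla e_B(\tilde{\mathbf w}),\mathbf w-\tilde{\mathbf w}\rangle.\tag{12}$$

The next lemma shows that the individual errors may be of order $\sqrt{\kappa'}\,G$. Only one weighted sum has to be accurate to order $G$.

**Lemma 5.** *Let $\zeta=\eta/(50\sqrt{\kappa'})$, and let $\bar\pi$ lie coordinatewise between $\tilde\pi$ and $\pi^*$. Then (12) is a surrogate of $f$ if, for all $\mathbf w\in\Omega$,*

(A) *$|e_B(\mathbf w)|\le\zeta r$ and $\|\nabla e_B(\tilde{\mathbf w})\|\le\zeta$ for every group $B$, and*

(B) *$\big|\sum_B\bar\pi_BD_{e_B}(\mathbf w,\tilde{\mathbf w})\big|\le\eta G$.*

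*Proof.* Let $e'_B=\langle\nabla e_B(\tilde{\mathbf w}),\mathbf w-\tilde{\mathbf w}\rangle$. Expanding $\Psi$ at $L(\mathbf w)$ gives

$$\hat f(\mathbf w)-f(\mathbf w)=\sum_B\bar\pi_BD_{e_B}(\mathbf w,\tilde{\mathbf w})+\langle\pi(\mathbf w)-\bar\pi,e(\mathbf w)\rangle+\langle\bar\pi-\tilde\pi,e'\rangle+D_\Psi(\hat L(\mathbf w),L(\mathbf w)).$$

By (11), $\|\bar\pi-\tilde\pi\|_1\le\varrho$ and $\|\pi(\mathbf w)-\bar\pi\|_1\le3\varrho$. The absolute value of the right side is therefore at most

$$\eta G+4\varrho\zeta r+2\zeta^2r^2/\mu=\big(\eta+32\zeta\sqrt{\kappa'}+16\zeta^2\kappa'\big)G\le2\eta G.\qquad∎$$

Given $m$, divide the positions into half-open dyadic intervals whose length is the least power of two that is at least $V/\sqrt m$. An *$m$-cell* is the set of atoms of one class in one interval. Each class has at most $2\sqrt m$ cells, and cells can only merge when $m$ decreases.

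**Proposition 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $f$ be a model with $\kappa'\ge1$ and slack $\xi$, each of whose groups lies in an $m$-cell. Suppose*

$$m\ge C_0\ell^3\kappa',\qquad\ell\ge V+\log(2m|I|),\qquad\xi\le C_1\ell^{3/2}/\sqrt m.$$

*Given $\tilde{\mathbf w}$, we can build in time $\tilde O(\mathrm{size}+m)$ a model $\hat f$ with the same $\sigma$, with $\min\{m,|I|\}$ examples, at most $6m$ atoms and at most $4m$ entries. Its groups lie in $m$-cells. With probability at least $1-20me^{-\ell}$, it satisfies (10) and has slack $\xi+C_1\sqrt{\ell/m}$.*

*Proof.* We apply (12) three times. In each step $\mathbf w^*$, $\pi^*$, $G$, $\Omega$ and $r$ refer to the model entering that step. The constant $C_1$ is fixed by (13) below, and $C_0$ is then chosen large enough. By Lemma 1(c), the difference of two atoms in the same cell has Lipschitz constant at most $2V/\sqrt m+\xi\le\zeta$.

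*Step 1: merging entries.* For each nonempty cell $Q$, let $L_Q$ be the average of the $L_B$ with $B\subseteq Q$, with weights proportional to $\tilde\pi_B$. For these groups set

$$\hat L_B=L_Q-L_Q(\tilde{\mathbf w})+L_B(\tilde{\mathbf w}).$$

Each $e_B$ is $\zeta$-Lipschitz, which gives (A). Also $\sum_B\tilde\pi_Be_B\equiv0$, which gives (B) with $\bar\pi=\tilde\pi$.

Terms of (6) that belong to the same pair of cells now differ only by constant factors, so we add them. The result is a model whose groups are the cells, with at most $4m$ entries.

*Step 2: sampling atoms.* From each group draw $m_B=\lceil m\tilde\pi_B\rceil$ atoms independently according to the weights $\omega_j$. The copies keep their positions. Let $\hat L_B$ be their average, shifted to agree with $L_B$ at $\tilde{\mathbf w}$. There are at most $2m+4\sqrt m\le6m$ draws, and (A) holds as in Step 1.

For (B), take $\bar\pi_B=\min\{\tilde\pi_B,\pi_B^*\}$. To a draw $T_j$ from group $B$ assign the function $F_l=(m\bar\pi_B/m_B)T_j$. Since $\bar\pi\le\tilde\pi$, the coefficient is at most 1, so Lemma 4 applies with the seminorm $|\cdot|_I$. Here $P=\sum_B\bar\pi_BL_B$, and $E$ equals $\sum_B\bar\pi_Be_B$ up to a constant. Since $\bar\pi\le\pi^*$, (11) gives $D_P(\cdot,\mathbf w^*)\le G$ on $\Omega$. The sum in (B) is thus at most $\eta G/2+C\ell^2\kappa'G/m\le\eta G$ in absolute value.

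*Step 3: sampling examples.* Skip this step if $|I|\le m$. Otherwise draw $m$ examples from $I$, uniformly and independently.

Fix an atom $T$ with data $g,P$. Let $\tilde t$ be a threshold at $\tilde{\mathbf w}$ and put $\tilde{\mathbf z}=(\tilde{\mathbf w},\tilde t)$. Let $\hat P$ be the analogue of $P$ on the sample, and put $E=\hat P-P$. The new atom $\hat T$ uses the sample and the function

$$\hat g(t)=g(t)-E(\tilde{\mathbf z})-\partial_tE(\tilde{\mathbf z})(t-\tilde t).$$

At $\tilde t$, the functions $\hat g+\hat P(\tilde{\mathbf w},\cdot)$ and $g+P(\tilde{\mathbf w},\cdot)$ have the same value and subdifferential. So $\tilde t$ is still a threshold. The error $e=\hat T-T$ therefore satisfies $e(\tilde{\mathbf w})=0$ and $\nabla e(\tilde{\mathbf w})=\nabla_{\mathbf w}E(\tilde{\mathbf z})$. By Lemma 1(a), for $\mathbf w\in\Omega$ the minima defining both $T$ and $\hat T$ may be restricted to $|t-\tilde t|\le r$. We make this restriction from now on.

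With probability at least $1-2e^{-\ell}$,

$$\|\nabla E(\tilde{\mathbf z})\|\le\tfrac12C_1\sqrt{\ell/m},\qquad\sup_{\|\mathbf z-\tilde{\mathbf z}\|\le2r}|E(\mathbf z)-E(\tilde{\mathbf z})|\le C_1r\sqrt{\ell/m}.\tag{13}$$

The first bound is the vector Bernstein inequality stated in Appendix A. For the second, each summand minus its value at $\tilde{\mathbf z}$ is a 1-Lipschitz function of $\langle(\mathbf a_i,-1),\mathbf z-\tilde{\mathbf z}\rangle$ that vanishes at zero. Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected supremum by $Cr/\sqrt m$. Changing one draw changes the supremum by at most $Cr/m$, so McDiarmid's inequality gives the claim.

By (13), $|e|\le\frac32C_1r\sqrt{\ell/m}$ on $\Omega$. Averaging within groups gives (A). The first bound in (13) also gives the stated slack.

For (B), choose a threshold $t^*$ of $T$ at $\mathbf w^*$ with $|t^*-\tilde t|\le r$, and put $\mathbf z^*=(\mathbf w^*,t^*)$. For $\mathbf z=(\mathbf w,t)$ define

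$$\Phi(\mathbf z)=g(t)+P(\mathbf z)-T(\mathbf w^*)-\langle\nabla T(\mathbf w^*),\mathbf w-\mathbf w^*\rangle.$$

Since $-\partial_tP(\mathbf z^*)\in\partial g(t^*)$, we have $D_P(\mathbf z,\mathbf z^*)\le\Phi(\mathbf z)$. Lemma 4, with the vectors $(\mathbf a_i,-1)$ and radius $3r$, now gives

$$|D_E(\mathbf z,\tilde{\mathbf z})|\le\tfrac\eta4\big(\Phi(\mathbf z)+\Phi(\tilde{\mathbf z})+G\big).\tag{14}$$

From the definitions, $\Phi(\tilde{\mathbf z})=D_T(\tilde{\mathbf w},\mathbf w^*)$ and

$$\min_t\Phi(\mathbf z)=D_T(\mathbf w,\mathbf w^*),\qquad\min_t\{\Phi(\mathbf z)+D_E(\mathbf z,\tilde{\mathbf z})\}=D_T(\mathbf w,\mathbf w^*)+D_e(\mathbf w,\tilde{\mathbf w}).$$

By (14), $\Phi+D_E$ lies between the two functions $(1\pm\frac\eta4)\Phi\pm\frac\eta4(\Phi(\tilde{\mathbf z})+G)$. Minimizing over $t$ yields

$$|D_e(\mathbf w,\tilde{\mathbf w})|\le\tfrac\eta4\big(D_T(\mathbf w,\mathbf w^*)+D_T(\tilde{\mathbf w},\mathbf w^*)+G\big).$$

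Sum this over the atoms with weights $\pi_B^*\omega_j$, which total 2. By (11) the sum is at most $\eta G$. This is (B) with $\bar\pi=\pi^*$.

Lemmas 5 and 3 now give (10). Step 2 fails with probability at most $e^{-\ell}$, and Step 3 with probability at most $3e^{-\ell}$ per atom. Each step needs only the quantities in Lemma 2 and its proof, evaluated at $\tilde{\mathbf w}$ for the old and the new model. This gives the running time. ∎

### 3.2 ROCArea

One sampling step turns (9) into a model. Write (9) as $q+P$, draw $m\ge C_0\ell^3\kappa'$ pairs uniformly and independently, and let $\hat P$ be the sampled average. Put $\hat f=f+D_{\hat P-P}(\cdot,\tilde{\mathbf w})$.

We have $D_P(\cdot,\mathbf w^*)\le G$ on $\Omega$. So for $\ell\ge1+\log(2n^2m)$, Lemma 4 shows that $\hat f$ is a surrogate with probability at least $1-e^{-\ell}$.

The function $\hat f$ equals $q+\hat P$ plus an affine function. To write it as a model, label the $m$ vectors $\mathbf a_i+\mathbf a_j$ positive. Each has norm at most 1 and at most $2s$ nonzero entries. Take one positive atom with $g(t)=2|t+1|$, whose threshold is always $-1$, one negative atom with $g=0$, and a single entry. Proposition 1 applies from then on.

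## 4 Solving the Problem Recursively

The last ingredient is proved in Appendix B.

**Lemma 6.** *Let $f$ be $\sigma$-strongly convex, let $k\ge4$, and put $f_{\mathbf y}=f+\frac{(k-1)\sigma}2\|\cdot-\mathbf y\|^2$. Suppose a routine halves $\operatorname{gap}_{f_{\mathbf y}}$ for any $\mathbf y$ and any starting point. Then $\operatorname{gap}_f$ can be reduced by a factor 4 with at most $C_2\sqrt k\log k$ calls and $O(1)$ vector operations per call, where $C_2$ is an absolute constant.*

*Proof of Theorem 1.* Let $\kappa_0=1/(\mu\lambda)=\tilde O(\kappa)$. Below we choose a schedule $\kappa_0>\dots>\kappa_\nu$ with ratios $k_i=\kappa_i/\kappa_{i+1}\ge4$, with $\kappa_\nu=O(1)$, and with $\kappa_i\ge1$ for $i\ge1$. Let $\ell$ be a sufficiently large constant multiple of $\log(n\kappa/\delta)$, and put $m_i=\lceil C_0\ell^3\kappa_i\rceil$.

**The algorithm.** The procedure $\mathrm{Solve}_i$ receives an objective with $\sigma=1/(\mu\kappa_i)$ and a starting point. It reduces the gap by a factor 4.

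- If $i=\nu$, it takes $O(1)$ gradient steps.
- If $i<\nu$, it runs Lemma 6 with $k=k_i$. To halve the gap of $f_{\mathbf y}$ at a point $\tilde{\mathbf w}$, it coarsens $f_{\mathbf y}$ at $\tilde{\mathbf w}$ with $m=m_{i+1}$. It then calls $\mathrm{Solve}_{i+1}$ on the result, starting from $\tilde{\mathbf w}$.

The initial gradient has norm at most 2, so $\operatorname{gap}_f(\mathbf 0)\le2/\lambda$. Hence $N_0=O(\log2\kappa)$ calls to $\mathrm{Solve}_0$ reach gap $\epsilon/2$, as required by (8).

**Correctness.** Adding a proximal term changes only $q$. Groups always lie in cells, because the $m_i$ decrease. If all earlier coarsenings succeeded, the slack at level $i$ is at most

$$\sum_{1\le j\le i}C_1\sqrt{\ell/m_j}\le C_1\ell^{3/2}/\sqrt{m_{i+1}},$$

since $\nu\le\ell$. Thus Proposition 1 applies at every step, except that Section 3.2 is used at the top level for ROCArea. By (10) and induction from the bottom level, every call achieves its reduction.

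The number $N_i$ of calls at level $i$ satisfies

$$N_{i+1}\le C_2\sqrt{k_i}\,\log k_i\cdot N_i.$$

The total is polynomial in $\kappa_0+2$. Each coarsening uses fresh randomness, so a union bound makes the failure probability at most $\delta$.

**Running time.** Fix a constant $k_*\ge4$ with $C_2\sqrt{k_*}\log k_*\le k_*$. If $\kappa_0<k_*$, take $\nu=0$, and both bounds are immediate. Otherwise, creating one call at level 1 costs $\tilde O(ns+K+\kappa_1)$. For $i\ge1$, creating one call at level $i+1$ costs

$$\tilde O(s\min\{n,\kappa_i\}+\kappa_i).$$

A call at level $\nu$ costs $\tilde O(s)$.

For the first bound, take $\kappa_1=\min\{n,\kappa_0/k_*\}$ and then divide by $k_*$ until the value falls below $k_*$. An *iteration* is one call at level 1, including its creation. There are $N_1=\tilde O(1+\sqrt{\kappa/n})$ of them. By the choice of $k_*$, one iteration makes at most $\kappa_1/\kappa_i$ calls at level $i$. So each of the $O(\log n)$ lower levels costs $\tilde O(ns)$ per iteration, and an iteration costs $\tilde O(ns+K)$.

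For the second bound we may assume $K>n$. Take $\kappa_1=\min\{K,\kappa_0/k_*\}$. While $\kappa_i\ge k_*n$, set

$$\kappa_{i+1}=\max\{n,\ \kappa_i/(k_*n^{2\gamma})\}.$$

Afterwards divide by $k_*$ as before. Since $K\le(n+1)^2$, there are only $O(1+1/\gamma)$ steps of the first kind. So $N_i=\tilde O(\sqrt{\kappa/\kappa_i})$ up to and including the first level $i\ge1$ with $\kappa_i<k_*n$. The costs are as follows.

- The top level costs $\tilde O\big((1+\sqrt{\kappa/K})(ns+K)\big)$.
- Each step of the first kind costs $\tilde O\big(\sqrt{\kappa/\kappa_{i+1}}\,(ns+\kappa_i)\big)=\tilde O(s\sqrt{n\kappa}+n^\gamma\sqrt{K\kappa})$.
- After these steps $N_i\kappa_i=\tilde O(\sqrt{n\kappa})$, and this product does not increase further. The remaining levels cost $\tilde O(s\sqrt{n\kappa})$.

Adding them proves the theorem. ∎

## 5 Conclusion and Discussion

The factor $\sqrt n$ that variance reduction saves for decomposable losses can be saved for every measure in the framework of Joachims (2005). The proof uses the fact that a contingency table loss treats examples of the same class alike. It needs no continuity or concavity of $\Delta$, except to shorten the table in Section 2.1.1.

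Our result is a worst case upper bound. We have not optimized constants or logarithmic factors, we report no experiments, and we do not claim a matching lower bound. We do not know whether the term $n^\gamma\sqrt{K\kappa}$ can be removed for arbitrary tables. It would also be interesting to coarsen ranking losses such as average precision, which depend on the whole interleaving of the two classes.

## A The Sampling Lemma

We use two standard results.

- *Vector Bernstein inequality* (Pinelis, 1994). Let $X_l$ be independent random vectors in a Euclidean space with $\|X_l\|\le M$, and let $\ell\ge1$. With probability at least $1-e^{-\ell}/2$,
$$\Big\|\sum_l(X_l-\mathbb EX_l)\Big\|\le C\Big(\sqrt{\ell\textstyle\sum_l\mathbb E\|X_l\|^2}+\ell M\Big).$$
- *Dual Sudakov inequality* (Ledoux & Talagrand, 1991, Section 3.3). A Euclidean ball of radius $\rho$ has a $\tau$-net for $|\cdot|$ of log-cardinality at most $C(\rho\,\mathbb E|\mathbf g|/\tau)^2$, where $\mathbf g$ is a standard Gaussian vector. For the seminorm of Lemma 4 this is at most $C(\rho/\tau)^2\log2N$.

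*Proof of Lemma 4.* We start from the identity

$$D_E(\mathbf z,\tilde{\mathbf z})=D_E(\mathbf z,\mathbf z^*)-D_E(\tilde{\mathbf z},\mathbf z^*)+\langle\nabla E(\mathbf z^*)-\nabla E(\tilde{\mathbf z}),\mathbf z-\tilde{\mathbf z}\rangle.$$

Each $F_l$ is $4/\mu$-smooth for the Euclidean norm. By (4), the vectors $X_l=\nabla F_l(\mathbf z^*)-\nabla F_l(\tilde{\mathbf z})$ satisfy

$$\|X_l\|\le4\rho/\mu,\qquad\sum_l\mathbb E\|X_l\|^2\le8mD_P(\tilde{\mathbf z},\mathbf z^*)/\mu.$$

So with probability at least $1-e^{-\ell}/2$, the inner product has absolute value at most

$$C\rho\sqrt{\frac{\ell D_P(\tilde{\mathbf z},\mathbf z^*)}{\mu m}}+\frac{C\ell\rho^2}{\mu m}\le\frac\eta8D_P(\tilde{\mathbf z},\mathbf z^*)+\frac{C'\ell\rho^2}{\mu m}.$$

It remains to show that, with probability at least $1-e^{-\ell}/2$, every $\mathbf z$ in the ball satisfies

$$|D_E(\mathbf z,\mathbf z^*)|\le\frac\eta8D_P(\mathbf z,\mathbf z^*)+\frac{C\ell^2\rho^2}{\mu m}.\tag{15}$$

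By (4), the function $\varphi_l(\mathbf z)=\sqrt{2\mu D_{F_l}(\mathbf z,\mathbf z^*)}$ is 1-Lipschitz for $|\cdot|$. It is at most $2\rho$ on the ball. Put

$$\hat H_{\mathbf z}(\tau)=\tfrac1m\#\{l:\varphi_l(\mathbf z)>\tau\},\qquad H_{\mathbf z}=\mathbb E\hat H_{\mathbf z}.$$

Then $\mu D_{\hat P}(\mathbf z,\mathbf z^*)=\int_0^\infty\tau\hat H_{\mathbf z}(\tau)\,d\tau$, and likewise for $P$ and $H$.

Let $\chi=(1+\eta/8)^{1/7}$. Consider the $O(\log2m)$ grid points $\tau=2\rho\chi^{-j}$, $j\ge0$, that are at least $\rho/(4\sqrt m)$. For each, fix a $(1-1/\chi)\tau$-net of the ball with log-cardinality at most $C\ell\rho^2/\tau^2$.

The multiplicative Chernoff bound and a union bound give the following event, with probability at least $1-e^{-\ell}/2$. For every grid point $\tau$ and every $\mathbf z'$ in its net, each of $\hat H_{\mathbf z'}(\tau)$ and $H_{\mathbf z'}(\tau)$ is at most $\chi$ times the other plus $C\ell\rho^2/(m\tau^2)$.

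Now take any $\mathbf z$ in the ball and any $\tau\in[\rho/\sqrt m,2\rho]$. Choose a grid point $\tau'\in[\tau/\chi^2,\tau/\chi]$ and a nearest point $\mathbf z'$ of its net. The Lipschitz property gives

$$\hat H_{\mathbf z}(\tau)\le\hat H_{\mathbf z'}(\tau')\le\chi H_{\mathbf z'}(\tau')+\frac{C\ell\rho^2}{m\tau^2}\le\chi H_{\mathbf z}(\tau/\chi^3)+\frac{C\ell\rho^2}{m\tau^2}.$$

The same holds with $H$ and $\hat H$ exchanged. Multiply by $\tau$ and integrate. The range $\tau<\rho/\sqrt m$ contributes at most $3\rho^2/m$. Hence each of $D_{\hat P}(\mathbf z,\mathbf z^*)$ and $D_P(\mathbf z,\mathbf z^*)$ is at most $\chi^7$ times the other plus $C\ell^2\rho^2/(\mu m)$. This proves (15). ∎

## B The Acceleration Procedure

*Proof of Lemma 6.* Put $\tau=k^{-1/2}$. Start with $\mathbf w=\mathbf v$ at the given point. In each step set $\mathbf y=(\mathbf w+\tau\mathbf v)/(1+\tau)$, and obtain $\mathbf w'$ by halving the gap of $f_{\mathbf y}$ a total of $\lceil\log_2(192k)\rceil$ times, starting from $\mathbf w$. Then set $\mathbf v'=\mathbf w+(\mathbf w'-\mathbf w)/\tau$.

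For the analysis, translate so that $f$ has minimum 0 at the origin. Let $U=f(\mathbf w)+\frac\sigma2\|\mathbf v\|^2$. We have

$$\operatorname{gap}_{f_{\mathbf y}}(\mathbf w)\le f(\mathbf w)+\tfrac\sigma2\|\mathbf w-\mathbf v\|^2\le3U,$$

so $\varepsilon:=\operatorname{gap}_{f_{\mathbf y}}(\mathbf w')\le\tau^2U/64$.

Put $\mathbf u=(1-\tau)\mathbf w$, so that $\mathbf u-\mathbf y=-\tau(\tau\mathbf w+\mathbf v)/(1+\tau)$. Strong convexity of $f$ and convexity of $\|\cdot\|^2$ give

$$f(\mathbf u)\le(1-\tau)\big(f(\mathbf w)-\tfrac{\sigma\tau}2\|\mathbf w\|^2\big),\qquad\tfrac{(k-1)\sigma}2\|\mathbf u-\mathbf y\|^2\le(1-\tau)\tfrac\sigma2\big(\tau\|\mathbf w\|^2+\|\mathbf v\|^2\big).$$

Let $\mathbf w^+$ minimize the $k\sigma$-strongly convex function $f_{\mathbf y}$. Adding the two bounds gives

$$f_{\mathbf y}(\mathbf w^+)+\tfrac{k\sigma}2\|\mathbf u-\mathbf w^+\|^2\le f_{\mathbf y}(\mathbf u)\le(1-\tau)U.$$

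Also $f(\mathbf w')\le f_{\mathbf y}(\mathbf w^+)+\varepsilon$ and $\frac{k\sigma}2\|\mathbf w'-\mathbf w^+\|^2\le\varepsilon$. Since $\tau\mathbf v'=\mathbf w'-\mathbf u$, the new potential satisfies

$$U'=f(\mathbf w')+\tfrac{k\sigma}2\|\mathbf u-\mathbf w'\|^2\le(1-\tau)U+2\varepsilon+2\sqrt{\varepsilon U}\le(1-\tau/2)U.$$

Initially $U$ is at most twice the gap, so $\lceil5\sqrt k\rceil$ steps suffice. ∎
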